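\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ERR}{\mathit{ERR}}

\begin{document}

\title{Minimax Error Probability of\\ Missing Mass Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Good-Turing estimator of the missing mass is asymptotically minimax in mean square. We show that it is not minimax when the goal is a prescribed accuracy with high confidence: its worst-case probability of failure is exponentially larger than necessary.

We determine the smallest achievable probability of failure, up to a constant factor, simultaneously for all sample sizes and all accuracies bounded away from $1/2$. It is attained by an estimator that gives weight $-\log(1-t^k)$ to a symbol seen $k$ times. The hardest populations are a uniform distribution and a geometric cascade with infinitely many levels. The same error exponent holds on a finite alphabet exactly when the alphabet grows faster than the sample.
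\end{abstract}

\section{Introduction}

\subsection{Background}

Draw $X_1,\ldots,X_n$ independently from an unknown distribution $(p_s)_{s\in S}$, where $S$ is countable and $\#S=m\leqslant+\infty$. Write $f_s$ for the number of occurrences of $s$, and $N_k=\#\{s:f_s=k\}$ for the occupancy numbers. We call $N=(N_k)_{k\geqslant1}$ the \emph{profile}. The quantity to be estimated is the missing mass
\begin{align}
M_0=\sum_s p_s\mathbb{I}(f_s=0),
\end{align}
and the Good-Turing estimate of it is $N_1/n$~\cite{good}.

A guarantee on the coverage of a sample has the form ``the error is at most $\epsilon$, except with probability $\delta$''. The smallest $\delta$ for which such a guarantee can be given is
\begin{align}
\ERR_{n,m}(\epsilon)=\inf_{\widehat M}\sup_{p}\Pr\left[|\widehat M-M_0|>\epsilon\right].
\end{align}
The infimum is over all estimators, which may be randomized and may depend on $n,m,\epsilon$. Only $0<\epsilon<\frac12$ is of interest, since the constant $\frac12$ is always accurate to within $\frac12$.

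\subsection{Related Work}

The mean-squared error is by now understood to first order. Following~\cite{rajaraman,acharya}, Skorski~\cite{skorski} computed its worst case for Good-Turing in terms of $n$ and $m$. Once $m\geqslant n/W(2)$, where $W$ is the Lambert function, the alphabet size stops mattering and the answer is $\alpha/n+O(n^{-2})$ with
\begin{align}\label{eq:alpha}
\alpha=\frac{W(2)^2+2W(2)}{4}=0.608\ldots
\end{align}
Yi and You~\cite{yiyou} recently proved that no estimator has a smaller constant on unrestricted alphabets. Efficiency of Good-Turing in Poisson mixture models goes back to Zhang~\cite{zhang}. Estimators designed by minimizing risk bounds appear in~\cite{painsky}.

Less is known about error probabilities. Tail bounds for Good-Turing begin with~\cite{mcallester}. The concentration inequalities of~\cite{ortiz,berend,benhamou} lead to bounds of the type $\e^{-\Omega(n\epsilon^2)}$, without a matching constant in the exponent. The normal limit~\cite{esty}, moderate deviations~\cite{gao} and large deviations~\cite{budianu} have been studied for the Good-Turing estimator itself. To our knowledge, even the exponential rate of $\ERR_{n,\infty}(\epsilon)$ was not known.

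We borrow several ideas. Linear estimators are dual to two-point lower bounds, as shown in~\cite{donoho,juditsky} and, for problems about unseen symbols, in~\cite{polyanskiy}. Those results determine the achievable accuracy up to a constant factor. Polynomial corrections to large deviations are obtained by tilting as in~\cite{bahadur}, and we bound concentration functions as in~\cite{esseen}. Locating an extremal distribution by counting inflection points follows~\cite{skorski}. The factors $1-t^k$ are familiar from the interpolation and extrapolation of species counts~\cite{toulmin}, where they are summed over the observed symbols. Here they are multiplied.

\subsection{Our Contribution}

\begin{itemize}
\item We determine $\ERR_{n,\infty}(\epsilon)$ up to a constant factor, from the Gaussian range $\epsilon\approx n^{-1/2}$ to constant $\epsilon$. The exponent is the value of a three-parameter program. For fixed $\epsilon$ this gives the sample complexity up to an additive constant.
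\item We exhibit an optimal estimator and a least favourable pair of priors.
\item We prove that Good-Turing has a strictly smaller exponent at every $\epsilon$. So does every estimator built from finitely many occupancy numbers.
\item We show that the threshold $m=n/W(2)$ of~\cite{skorski} has no counterpart for the exponent: every constraint $m\leqslant bn$ strictly improves it, however large $b$ is.
\end{itemize}

\section{Results}

\subsection{The Error Exponent}

For $0<t<1$ and $q,r>0$ put $\ell_k=-\log(1-t^k)$ and
\begin{align}
F(u)&=\e^{-ru}+\sum_{k\geqslant1}\frac{u^k}{k!\,(1-t^k)^{q}},\\
\Gamma&=\sup_{u>0}h(u),\qquad h(u)=\frac{\log F(u)}{u}.
\end{align}
Given $0<\epsilon<\frac12$, consider the real $x$ for which
\begin{align}
z_+=\frac{1}{1-t(x+2\epsilon)},\qquad z_-=\frac{1}{\Gamma+rx}
\end{align}
are both positive, and define
\begin{align}\label{eq:program}
\begin{aligned}
\Psi(t,q,r)&=\min_x\frac{q\log z_++\log z_-}{1+q},\\
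I(\epsilon)&=\sup_{t,q,r}\Psi(t,q,r).
\end{aligned}
\end{align}
The inner problem is strictly convex. Its solution is given by
\begin{align}\label{eq:inner}
qtz_+=rz_-,
\end{align}
which is a linear equation in $x$ after clearing denominators.

\begin{theorem}\label{thm:program}
The supremum in \eqref{eq:program} is attained. At any maximizer, $h$ has a unique maximum point $c$, and $c>0$. The function $I$ is convex, satisfies $\epsilon^2/3\leqslant I(\epsilon)\leqslant7\epsilon^2$, and
\begin{align}
I(\epsilon)=\frac{\epsilon^2}{2\alpha}+O(\epsilon^3),
\end{align}
with $\alpha$ as in \eqref{eq:alpha}. As $\epsilon\to0$ we have $t/\epsilon\to1/\alpha$, $q\to1$, $c\to W(2)$ and $x\to W(2)/2$.
\end{theorem}

\subsection{Optimal Estimator and Minimax Error Probability}

Take optimal $t,q,r,x$ in \eqref{eq:program}. They depend on $\epsilon$ only. Define
\begin{align}\label{eq:estimator}
M^*=x+\epsilon+\frac{T-\bar T}{tz_+},
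\end{align}
where $\bar T=\log z_+-I(\epsilon)$ and
\begin{align}
T=\frac1n\sum_{k\geqslant1}N_k\log\frac{1}{1-t^k}.
\end{align}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\epsilon_0<\frac12$. For all $n\geqslant2$, $n^2\leqslant m\leqslant+\infty$ and $0<\epsilon\leqslant\epsilon_0$,
\begin{align}\label{eq:main}
\ERR_{n,m}(\epsilon)=\Theta\left(\frac{\e^{-nI(\epsilon)}}{1+\epsilon\sqrt n}\right),
\end{align}
with constants depending only on $\epsilon_0$. The estimator $M^*$ satisfies the upper bound under every discrete distribution.
\end{theorem}

The lower bound comes from two priors. The first is a uniform distribution on about $nz_-/c$ symbols. The second is a \emph{geometric cascade}. For each $j\geqslant0$ it has symbols of probability proportional to $t^j$, and their expected number is proportional to $n\binom{j+q}{j}\e^{ct^j}$.

\begin{corollary}\label{cor:sample}
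For $\epsilon\leqslant\epsilon_0$ and $\delta\leqslant1/\e$, the least $n\geqslant2$ with $\ERR_{n,\infty}(\epsilon)\leqslant\delta$ equals
\begin{align}
\frac{\log\frac1\delta-\frac12\log\log\frac1\delta+O(1)}{I(\epsilon)}.
\end{align}
As $\epsilon\to0$, uniformly in $n$ and in the sample,
\begin{multline}\label{eq:expansion}
M^*=\frac{N_1}{n}+\frac{\epsilon}{2\alpha}\left[\frac{2N_2+(1-W(2))N_1}{n}-\frac{W(2)}{2}\right]\\+o(\epsilon).
\end{multline}
\end{corollary}

The bracket is the linearization of $\frac{2N_2}{n}+\frac{N_1}{n}(1-\frac{N_1}{n})-\alpha$ at $\frac{N_1}{n}=\frac{W(2)}{2}$. So for small $\epsilon$ the correction to Good-Turing is governed by the mean-squared error formula of~\cite{rajaraman,skorski}.

\begin{remark}\label{rem:feasible}
The program need not be solved exactly. For any $t,q,r$, the estimator \eqref{eq:estimator} with $\Psi(t,q,r)$ in place of $I(\epsilon)$ fails with probability at most $2\e\sqrt n\,\e^{-n\Psi(t,q,r)}$.
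\end{remark}

\subsection{Suboptimality of Good-Turing Estimator}

The estimator $M^*$ uses the whole profile, and this is unavoidable.

\begin{theorem}\label{thm:finite}
For every $0<\epsilon<\frac12$ and $K\geqslant1$ there is $\gamma>0$ with the following property. If $n$ is large enough and $\widehat M$ depends on the sample only through $N_1,\ldots,N_K$ and the number of distinct symbols, then on an infinite alphabet
\begin{align}
\sup_p\Pr\left[|\widehat M-M_0|>\epsilon\right]\geqslant\e^{-n(I(\epsilon)-\gamma)}.
\end{align}
\end{theorem}

This covers Good-Turing and all its shifted, shrunk or clipped versions.

\subsection{Effect of the Alphabet Size}

\begin{theorem}\label{thm:alphabet}
Fix $0<\epsilon<\frac12$. If $m/n\to+\infty$, then $-\frac1n\log\ERR_{n,m}(\epsilon)\to I(\epsilon)$. On the other hand, for every $0<b<+\infty$ there is $\gamma>0$ such that
\begin{align}
\ERR_{n,m}(\epsilon)\leqslant\e^{-n(I(\epsilon)+\gamma)}
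\end{align}
for all large $n$ and all $m\leqslant bn$.
\end{theorem}

\section{Preliminaries}

We write $\Poi_\lambda$ for the Poisson law with mean $\lambda$. Stirling's formula gives, for $\lambda\geqslant2$ and integers $a$ with $|a-\lambda|\leqslant\lambda/2$,
\begin{align}\label{eq:poisson}
\Poi_\lambda(a)=\Theta(\lambda^{-1/2})\,\e^{-\Theta((a-\lambda)^2/\lambda)}.
\end{align}
It also gives $\sqrt{2\pi n}\leqslant\sigma_n\leqslant\e\sqrt n$ for $\sigma_n=n!\,\e^n/n^n$.

We extend $h$ smoothly to $u=0$ by $h(0)=(1-t)^{-q}-r$.

\begin{lemma}[Unique Tangency]\label{lemma:tangent}
For all $t,q,r$ we have $1<\Gamma\leqslant(1-t)^{-q}$, and $h$ has exactly one maximum point $c\in[0,+\infty)$. Outside any neighbourhood of $c$, the function $\Gamma-h$ is bounded away from zero. As functions of $(t,q,r)$, the point $c$ is continuous and $\Gamma$ is differentiable. The gradient of $\Gamma$ is that of $h(u)$ with $u=c$ held fixed.
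\end{lemma}

\begin{proof}
Since $(1-t^k)^{-q}\leqslant(1-t)^{-qk}$, we have $\Gamma\leqslant(1-t)^{-q}$. The binomial series gives
\begin{align}
F(u)=\e^{-ru}+\sum_{j\geqslant0}\binom{j+q-1}{j}\left(\e^{t^ju}-1\right),
\end{align}
with positive coefficients. The terms $j=0,1$ show that $F(u)>\e^u$ for large $u$, so $\Gamma>1$. Also $F(u)\leqslant(1-t)^{-q}\e^u$, so $h(u)\leqslant1+q\ell_1/u$. Hence the supremum is attained, in an interval that is locally independent of the parameters.

Let $D(u)=F(u)-\e^{\Gamma u}\leqslant0$. As $\Gamma>1$, the series shows that $\e^{-\Gamma u}D''(u)$ is strictly decreasing. Thus $D''$ has at most one zero. Every maximum point of $h$, even $u=0$, satisfies $D=D'=0$. By Rolle's theorem two such points would produce two zeros of $D''$. This proves uniqueness. The remaining claims follow by compactness and by Danskin's theorem on differentiating a maximum attained at a single point~\cite{danskin}.
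\end{proof}

The next fact is a form of Esseen's inequality~\cite{esseen}.

\begin{lemma}[Smoothing]\label{lemma:smooth}
If $A$ is integer valued, $Y$ is real valued, $a\in\mathbb{R}$ and $0<v_0\leqslant1$, then
\begin{multline}
\Pr[A=n,\ |Y-a|\leqslant1]\\
\leqslant\frac{1}{\pi v_0}\int_{-v_0}^{v_0}\int_{-\pi}^{\pi}\left|\E\,\e^{i\theta A+ivY}\right|d\theta\,dv.
\end{multline}
\end{lemma}

\begin{proof}
The Fej\'er kernel $v_0^{-1}\int_{-v_0}^{v_0}(1-|v|/v_0)\e^{ivw}dv$ is nonnegative, and is at least $\frac12$ for $|w|\leqslant1$. Evaluate it at $w=Y-a$, multiply by $\mathbb{I}(A=n)=\frac1{2\pi}\int_{-\pi}^{\pi}\e^{i\theta(A-n)}d\theta$, and take expectations.
\end{proof}

Let $\ERR^{\mathrm{prof}}_n(\epsilon)$ be the minimax error probability over all discrete distributions when the estimator must be a randomized function of the profile.

\begin{lemma}[Hashing]\label{lemma:hash}
For $2n\leqslant m<+\infty$,
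\begin{align}
\ERR_{n,m}(\epsilon)\geqslant\tfrac12\e^{-n^2/m}\,\ERR^{\mathrm{prof}}_n\left(\epsilon+\tfrac{2n}{m}\right).
\end{align}
\end{lemma}

\begin{proof}
Let $\widehat M$ be an estimator for the alphabet $[m]$. Given a sample from any discrete $p$, relabel the observed symbols by a uniformly random injection into $[m]$ and apply $\widehat M$. Call the result $\widetilde M$. Given $(f_s)$, the relabelled sample is uniform among the sequences with profile $N$. So $\widetilde M$ can be realized as a randomized function of $N$.

Now map all symbols into $[m]$ independently and uniformly. Given the map, we obtain a sample from a distribution on $[m]$, with missing mass $M_0'\leqslant M_0$. Given the original sample, the map is injective on the observed symbols with probability at least $\prod_{i<n}(1-i/m)\geqslant\e^{-n^2/m}$, and it is then a uniform injection. Given also this injection, $M_0-M_0'$ has mean at most $n/m$, so it is at most $2n/m$ with probability at least $\frac12$. The worst-case error probability of $\widehat M$ is therefore at least $\frac12\e^{-n^2/m}\Pr[|\widetilde M-M_0|>\epsilon+2n/m]$, for every $p$.
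\end{proof}

\section{Proofs}

Throughout, $\epsilon\leqslant\epsilon_0$, $I=I(\epsilon)$ and $y=x+2\epsilon$. The letters $\kappa$ and $C$ denote small and large positive constants that may change from line to line. Unless stated otherwise they depend only on $\epsilon_0$, as do the constants in $O(\cdot)$ and $\Theta(\cdot)$.

\subsection{Proof of \Cref{thm:program}}

The objective in \eqref{eq:program} is jointly convex in $(x,\epsilon)$. Hence each $\Psi(t,q,r)$ is convex in $\epsilon$, and so is $I$.

\subsubsection{A Feasible Point}
Take $q=1$ and $r=t=\epsilon/2$. For $k\geqslant1$,
\begin{align}
F^{(k)}(0)=(-t)^k+\frac1{1-t^k}\leqslant\left(1+\frac{t^2}{1-t}\right)^k,
\end{align}
so $\Gamma\leqslant1+t^2/(1-t)$. By the inequality of arithmetic and geometric means,
\begin{align}
\Psi\geqslant-\log\frac{1+\Gamma-2\epsilon t}{2}\geqslant\epsilon t-\frac{t^2}{2(1-t)}\geqslant\frac{\epsilon^2}{3}.
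\end{align}

\subsubsection{The Maximum is Attained}
Let $(\pi_k)_{k\geqslant0}$ be a probability law with mean $\lambda>0$. Jensen's inequality gives
\begin{multline}
\Gamma u\geqslant\log F(u)\geqslant-ru\pi_0+q\ell_1\pi_1\\+\lambda\log u-\sum_k\pi_k\log(k!\,\pi_k).
\end{multline}
Choosing $u=\lambda/(\Gamma+r\pi_0)$, we get
\begin{align}\label{eq:gibbs}
\lambda\log(\Gamma+r\pi_0)\geqslant q\ell_1\pi_1-\mathrm{KL}(\pi\|\Poi_\lambda).
\end{align}
Put $x_1=(1-2\epsilon)/\e$ and $y_1=x_1+2\epsilon$. Then $x_1$, $y_1$ and $1-y_1$ are $\Theta(1)$. We apply \eqref{eq:gibbs} to two laws with $\pi_0=x_1$. The first is the mixture of $\Poi_1$ and the point mass at $1$, with weights $1-2\epsilon$ and $2\epsilon$. Its divergence from $\Poi_1$ is at most the $\chi^2$-divergence, which is $4(\e-1)\epsilon^2\leqslant7\epsilon^2$. The second law is Poisson with mean $-\log x_1$. Evaluating the objective at $x=x_1$, we obtain respectively
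\begin{align}
(1+q)\Psi&\leqslant7\epsilon^2-q\left[y_1\ell_1+\log(1-ty_1)\right],\label{eq:testA}\\
(1+q)\Psi&\leqslant q\left[-x_1\ell_1-\log(1-ty_1)\right].\label{eq:testB}
\end{align}
The bracket in \eqref{eq:testA} equals $\sum_{j\geqslant2}(y_1-y_1^j)t^j/j$, which is at least $y_1(1-y_1)(\ell_1-t)\geqslant0$. In particular $I\leqslant7\epsilon^2$. The two brackets add up to $2\epsilon\ell_1$, so the bracket in \eqref{eq:testB} is at most $2\epsilon\ell_1$. It is also at most its supremum over $t$, the binary divergence $\mathrm{KL}(x_1\|y_1)\leqslant C\epsilon^2$.

Suppose that $\Psi\geqslant\epsilon^2/3$. Then \eqref{eq:testA} gives $q\leqslant20$, and \eqref{eq:testB} gives $q\geqslant\kappa$ and $\ell_1\geqslant\kappa\epsilon$. Using \eqref{eq:testA} again, $\ell_1-t\leqslant C\epsilon^2$. To control $r$, use $\Gamma>1$ and $\Psi>0$. Evaluating at $x=x_1$ gives $\log(1+rx_1)\leqslant q\ell_1$. If $r<1$, evaluating at $x=-1$ gives $-\log(1-r)\geqslant q\log(1+t(1-2\epsilon))$. Altogether,
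\begin{align}\label{eq:orders}
t,\ r=\Theta(\epsilon),\qquad q,\ 1-t=\Theta(1).
\end{align}
For fixed $\epsilon$ this confines the parameters to a compact subset of their open domain. Since $\Psi$ is continuous, the maximum is attained.

\subsubsection{First-Order Conditions}
By \Cref{lemma:tangent} we may differentiate at a maximizer, holding the optimal $x$ fixed. The derivatives in $r$, $t$ and $q$ give
\begin{align}\label{eq:foc0}
\partial_r\Gamma=-x,\quad z_-\partial_t\Gamma=qyz_+,\quad z_-\partial_q\Gamma=\bar T.
\end{align}
Suppose that $c=0$. Then the first equation gives $x=1$, so $z_-=(1-t)^q$. The second becomes $y/(1-ty)=1/(1-t)$, that is $y=1$. This contradicts $y=x+2\epsilon$. Hence $c>0$.

Define $\beta=z_-/(cF(c))$ and
\begin{align}\label{eq:phi}
\phi_k=\frac{\beta c^k}{k!\,(1-t^k)^q},\qquad k\geqslant1.
\end{align}
Computing the gradient of $h(c)$ turns \eqref{eq:foc0} into the first three of the following identities. The fourth is the tangency condition $F'(c)=\Gamma F(c)$.
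\begin{align}\label{eq:foc}
\begin{aligned}
\frac{\e^{-rc}}{F(c)}&=x,&\quad\sum_k\frac{kt^{k-1}}{1-t^k}\phi_k&=yz_+,\\
\sum_k\ell_k\phi_k&=\bar T,&\sum_kk\phi_k&=1.
\end{aligned}
\end{align}
Since $t^{k-1}/(1-t^k)<1/(1-t)$ for $k\geqslant2$, we get $yz_+<1/(1-t)$. Therefore $0<x<y<1$.

\subsubsection{Small $\epsilon$}
Assume \eqref{eq:orders}, let $\epsilon$ be small, and suppose
\begin{align}\label{eq:r}
r=qt+q(1+q)at^2+O(t^3)
\end{align}
with $a$ bounded. Expanding the definition of $F$ gives, uniformly in $u\geqslant0$,
\begin{align*}
F(u)-\e^u&=\tfrac{q(1+q)}2t^2u(1-2a+u)+O(t^3u\e^{u/2}),\\
h(u)&=1+\tfrac{q(1+q)}2t^2(1-2a+u)\e^{-u}+O(t^3).
\end{align*}
In particular $\Gamma=1+O(t^2)$. For $a\in[0,1]$ the function $(1-2a+u)\e^{-u}$ has its only maximum at $u=2a$, so
\begin{align}\label{eq:Gamma}
\Gamma=1+\tfrac{q(1+q)}2t^2\e^{-2a}+O(t^3),\quad c=2a+o(1).
\end{align}
If moreover $a$ is the inner minimizer $x$, expanding the logarithms in \eqref{eq:program} gives
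\begin{align}\label{eq:Psi}
\Psi=\frac{2q\epsilon t}{1+q}-\frac{qt^2}{2}\left(x^2+\e^{-2x}\right)+O(\epsilon^3).
\end{align}
The function $x^2+\e^{-2x}$, which also appears in~\cite{yiyou}, has minimum $\alpha$ at $x_0=W(2)/2$.

At a maximizer, \eqref{eq:inner} reads $r=qt(\Gamma+rx)/(1-ty)$, with $0<x<y<1$. As $\Gamma=1+O(t)$ by \Cref{lemma:tangent}, \eqref{eq:r} holds with some bounded $a$. Then $\Gamma=1+O(t^2)$, and the same equation shows that \eqref{eq:r} holds with $a=x$. Thus $c=2x+o(1)$, while \eqref{eq:foc} gives $x=\e^{-(r+\Gamma)c}=\e^{-c}+o(1)$. It follows that $c\to W(2)$ and $x\to x_0$. By \eqref{eq:Psi},
\begin{align}\label{eq:Iupper}
I\leqslant\frac{2q\epsilon^2}{(1+q)^2\alpha}-\frac{q\alpha}{2}\left(t-\frac{2\epsilon}{(1+q)\alpha}\right)^2+O(\epsilon^3),
\end{align}
which is at most $\epsilon^2/(2\alpha)+O(\epsilon^3)$.

Conversely, take $q=1$, $t=\epsilon/\alpha$ and $r=t+2x_0t^2$. Then \eqref{eq:inner} and \eqref{eq:Gamma} give $x=x_0+O(\epsilon)$, so \eqref{eq:Psi} applies and $\Psi=\epsilon^2/(2\alpha)+O(\epsilon^3)$. This proves the expansion of $I$. Comparing it with \eqref{eq:Iupper} shows that $q\to1$ and $t/\epsilon\to1/\alpha$ at the maximizers. The theorem is proved.

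\subsubsection{Uniform Bounds}
For later use we record that, at every maximizer,
\begin{align}\label{eq:orders2}
c,\ x,\ 1-y,\ z_+,\ z_-,\ \beta=\Theta(1).
\end{align}
For $\epsilon$ below a small constant $\epsilon_1$ this follows from the limits above. The tuples $(\epsilon,t,q,r)$ with $\epsilon\in[\epsilon_1,\epsilon_0]$ and $\Psi=I(\epsilon)$ form a compact set, by \eqref{eq:orders} and continuity. All six quantities are continuous and positive on it.

\subsection{Proof of \Cref{thm:main}: Upper Bound}

\subsubsection{Two Tilted Laws}
For $u\geqslant0$ and $k\geqslant1$ define
\begin{align}
\begin{aligned}
G^+(u,0)&=\e^{tu},&G^+(u,k)&=1-t^k,\\
G^-(u,0)&=\e^{-ru},&G^-(u,k)&=(1-t^k)^{-q}.
\end{aligned}
\end{align}
Let $F_\pm(u)=\sum_{k\geqslant0}G^\pm(u,k)u^k/k!$, and consider the laws
\begin{align}
Q_u^\pm(k)=\frac{G^\pm(u,k)\,u^k}{k!\,F_\pm(u)},\qquad k\geqslant0.
\end{align}
We have $F_-=F$. The weights $1-t^k$ are chosen so that
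\begin{align}\label{eq:identity}
F_+(u)=\e^{tu}+(\e^u-1)-(\e^{tu}-1)=\e^u
\end{align}
for \emph{every} $u$. To treat both signs together, put $x_+=y$, $x_-=x$, $\tau_+=tz_+$, $\tau_-=-rz_-=-q\tau_+$ and
\begin{align}
\Delta_\pm=n\tau_\pm(M_0-M^*\mp\epsilon).
\end{align}
Then $|\tau_\pm|=\Theta(\epsilon)$, and $M^*$ fails exactly when $\Delta_+>0$ or $\Delta_->0$. We write $|f|=\sum_sf_s$.

\begin{lemma}[Change of Measure]\label{lemma:change}
Fix a sign, a distribution $p$ and $\rho>0$, and set $u_s=\rho nz_\pm p_s$. Let $P$ be the law of the frequencies in $n$ draws from $p$. Let $Q$ be the law of independent $f_s\sim Q^\pm_{u_s}$. If $|f|=n$, then
\begin{align}\label{eq:change}
P(f)=\sigma_n\,\e^{-nI-\Delta_\pm-\Lambda_\pm+R}\,Q(f),
\end{align}
where $\Lambda_+=0$, $\Lambda_-=\sum_su_s(\Gamma-h(u_s))\geqslant0$, and
\begin{align}
R=n(\rho-1-\log\rho)-n\tau_\pm(\rho-1)(M_0-x_\pm).
\end{align}
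\end{lemma}

\begin{proof}
By the multinomial formula,
\begin{align}
\frac{P(f)}{Q(f)}=\frac{n!}{(\rho nz_\pm)^n}\prod_s\frac{F_\pm(u_s)}{G^\pm(u_s,f_s)}.
\end{align}
The definitions and \eqref{eq:identity} give
\begin{align}
\sum_s\log F_\pm(u_s)&=\rho n(1+\tau_\pm x_\pm)-\Lambda_\pm,\\
\sum_s\log G^\pm(u_s,f_s)&=n\tau_\pm(\rho M_0-T/\tau_+).\label{eq:Y}
\end{align}
From $(1+q)I=q\log z_++\log z_-$ we get $\log z_\pm=I+\tau_\pm\bar T/\tau_+$. Finally $M^*\pm\epsilon=x_\pm+(T-\bar T)/\tau_+$. Substituting these four relations yields \eqref{eq:change}.
\end{proof}

With $\rho=1$ we get $P(\Delta_\pm>0)\leqslant\sigma_n\e^{-nI}$. The optimality of $t,q,r$ was not used, so this proves \Cref{rem:feasible}. It remains to improve the prefactor.

\subsubsection{Characteristic Functions}
Fix a sign. For $f\sim Q_u^\pm$ and $g=\log G^\pm(u,f)$, put $\chi_u(\theta,v)=\E\,\e^{i\theta f+ivg}$.

\begin{lemma}\label{lemma:char}
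There is a constant $v_0\in(0,1]$ such that for $|\theta|\leqslant\pi$ and $|v|\leqslant v_0$ the quantity $\log|\chi_u(\theta,v)|$ is at most:
\begin{itemize}
\item[(a)] $-\kappa u\theta^2+C\epsilon^2v^2\e^{-\kappa u}$, for all $u\geqslant0$;
\item[(b)] $-\kappa u(\theta+vd_u)^2$ with $|d_u|=\Theta(\epsilon)$, for $u\leqslant1$;
\item[(c)] $-\kappa_\eta u(\theta^2+\epsilon^2v^2)$, for $\eta\leqslant u\leqslant1/\eta$, where $\kappa_\eta>0$ also depends on $\eta\in(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:orders}, for $k\geqslant1$ we have $G^\pm(u,k)=\Theta(1)$ and $G^\pm(u,k)=1+O(t^k)$. Also $F_\pm(u)=\Theta(\e^u)$. Hence $Q^\pm_u(k)=\Theta(\Poi_u(k))$ whenever $k\geqslant1$ or $u\leqslant1$. Using $\sum_{k\geqslant1}\Poi_u(k)w^k\leqslant wu\e^{-(1-w)u}$ for $w=t,t^2$, we also get
\begin{align}\label{eq:basic}
\begin{gathered}
1-Cu\leqslant Q_u^\pm(0)\leqslant C\e^{-\kappa u},\\
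\|Q_u^\pm-\Poi_u\|_1\leqslant C\e^{-\kappa u},\qquad\E g^2\leqslant C\epsilon^2\e^{-\kappa u}.
\end{gathered}
\end{align}
If $(f',g')$ is an independent copy of $(f,g)$, then
\begin{align}\label{eq:sin}
1-|\chi_u(\theta,v)|^2=2\,\E\sin^2\frac{\theta(f-f')+v(g-g')}{2}.
\end{align}

(a) By \eqref{eq:basic}, $|\chi_u|\leqslant\e^{-u(1-\cos\theta)}+C\e^{-\kappa u}\leqslant C\e^{-\kappa u\theta^2}$. This proves the claim when $u\theta^2$ exceeds a large constant, so assume that $u\theta^2\leqslant C$.

We have $Q^\pm_u\geqslant\kappa\,\nu*\Poi_{u/2}$ for a probability law $\nu$. Indeed, take $\nu=\Poi_{u/2}$ if $u\leqslant1$, and take this law conditioned to be positive if $u>1$. Therefore
\begin{align*}
1-|\chi_u(\theta,0)|\geqslant\kappa\left(1-\e^{-u(1-\cos\theta)/2}\right)\geqslant\kappa u\theta^2.
\end{align*}
The inequality $\sin^2(a+a')\geqslant\frac12\sin^2a-a'^2$ and \eqref{eq:sin} give
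\begin{align*}
1-|\chi_u(\theta,v)|^2\geqslant\tfrac12\left(1-|\chi_u(\theta,0)|^2\right)-v^2\E g^2,
\end{align*}
and (a) follows.

(b) Keep only $(f,f')=(1,0)$ in \eqref{eq:sin}. This pair has probability at least $\kappa u$. The difference $d_u=g-g'$ equals $-\ell_1-tu$ or $q\ell_1+ru$. For small $v_0$ we have $|\theta+vd_u|\leqslant\pi+1$, so the squared sine is at least $\kappa(\theta+vd_u)^2$.

(c) In the same way, the pairs $(2,1)$ and $(3,2)$ give
\begin{align*}
1-|\chi_u|^2\geqslant\kappa_\eta u\left[(\theta+vd)^2+(\theta+vd')^2\right],
\end{align*}
where $|d|,|d'|\leqslant C\epsilon$. Up to a factor $q$, the difference $|d-d'|$ is the case $k=1$ of
\begin{align}\label{eq:convex}
\ell_k-2\ell_{k+1}+\ell_{k+2}=\sum_{j\geqslant1}\frac{t^{jk}(1-t^j)^2}{j}\geqslant t^k(1-t)^2.
\end{align}
So $|d-d'|\geqslant\kappa\epsilon$, and the bracket is at least $\kappa(\theta^2+\epsilon^2v^2)$.
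\end{proof}

\subsubsection{Missing Mass Far from $x_\pm$}
We now bound $P(\Delta_\pm>0)$. We may assume $\epsilon\sqrt n\geqslant1$, since otherwise the right side of \eqref{eq:main} is $\Theta(1)$. By \eqref{eq:orders2} there is a constant $\gamma>0$ with $3\gamma\leqslant x_\pm\leqslant1-3\gamma$.

On the event $M_0>x_\pm+\gamma$, apply \Cref{lemma:change} with $\rho=1+\omega\tau_\pm$. On the event $M_0<x_\pm-\gamma$, apply it with $\rho=1-\omega\tau_\pm$. For a small constant $\omega>0$, in both cases
\begin{align}
R\leqslant n\tau_\pm^2(\omega^2-\omega\gamma)\leqslant-\kappa\epsilon^2n.
\end{align}
Fourier inversion and \Cref{lemma:char}(a) with $v=0$ give $Q(|f|=n)\leqslant C/\sqrt n$. Hence
\begin{align}\label{eq:far}
P(\Delta_\pm>0,\ |M_0-x_\pm|>\gamma)\leqslant C\e^{-nI-\kappa\epsilon^2n},
\end{align}
which is at most $C\e^{-nI}/(\epsilon\sqrt n)$.

\subsubsection{Missing Mass Close to $x_\pm$}
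Take $\rho=1$. By \Cref{lemma:change} it suffices to prove
\begin{align}\label{eq:near}
\E_Q\left[\e^{-\Delta_\pm};\,\Delta_\pm>0,\,|f|=n,\,|M_0-x_\pm|\leqslant\gamma\right]\leqslant\frac{C}{\epsilon n}.
\end{align}
By \eqref{eq:basic}, the variance of $M_0$ under $Q$ is at most $\sum_sp_s^2Q^\pm_{u_s}(0)\leqslant C/n$. If $|\E_QM_0-x_\pm|>2\gamma$, then Chebyshev's inequality proves \eqref{eq:near}. So we may assume
\begin{align}\label{eq:balanced}
\gamma\leqslant\sum_sp_sQ^\pm_{u_s}(0)\leqslant1-\gamma.
\end{align}
We claim that then, for $|\theta|\leqslant\pi$ and $|v|\leqslant v_0$,
\begin{align}\label{eq:product}
\sum_s\log|\chi_{u_s}(\theta,v)|\leqslant-\kappa n(\theta^2+\epsilon^2v^2).
\end{align}

Call $s$ light if $u_s<\eta$, heavy if $u_s>1/\eta$, and moderate otherwise. For small $\eta$, \eqref{eq:basic} and \eqref{eq:balanced} show that the non-heavy symbols have $p$-mass at least $\gamma/2$, and so do the non-light symbols. Thus either the light and the heavy symbols each have mass at least $\gamma/4$, or the moderate symbols have mass at least $\gamma/4$.

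In the first case use \Cref{lemma:char}(a) for the heavy symbols and (b) for the light ones. For any $\omega\in(0,1]$ we have $(\theta+vd)^2\geqslant\omega(v^2d^2/2-\theta^2)$. So the sum in \eqref{eq:product} is at most
\begin{align}
-n(\kappa-C\omega)\theta^2-n\left(\kappa\omega-C\e^{-\kappa/\eta}\right)\epsilon^2v^2,
\end{align}
with $\kappa,C$ independent of $\omega$ and $\eta$. Fixing first $\omega$ and then $\eta$ small enough gives \eqref{eq:product}. With this $\eta$, the second case follows from (c).

By \eqref{eq:Y}, $\Delta_\pm$ differs from $\sum_s\log G^\pm(u_s,f_s)$ by a constant. So \Cref{lemma:smooth} and \eqref{eq:product} give
\begin{align}
Q(|f|=n,\ a\leqslant\Delta_\pm\leqslant a+1)\leqslant\frac{C}{\epsilon n}
\end{align}
for every $a$. Multiplying by $\e^{-a}$ and summing over $a=0,1,\ldots$ proves \eqref{eq:near}. Together with \eqref{eq:far}, this is the upper bound.

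\subsection{Proof of \Cref{thm:main}: Lower Bound}

We first bound $\ERR^{\mathrm{prof}}_n(\epsilon)$ from below, for $n$ larger than a constant.

\subsubsection{Two Priors}
Each prior consists of levels $j$ with intensities $c_j$ and weights $\mu_j$. The prior with sign $-$ has the single level $c_0=c$, $\mu_0=z_-/c$. The prior with sign $+$ has the levels
\begin{align}
c_j=ct^j,\qquad\mu_j=\beta\binom{j+q}{j}\e^{c_j},\qquad j\geqslant0.
\end{align}
Independently for each $j$, create a Poisson number of symbols with mean $n\mu_j$, and give them the intensity $u_s=c_j$. Let $Z=\sum_su_s$, which has finite mean, and let $p_s=u_s/Z$. If $Z=0$, let $p$ be a point mass. That case plays no role below.

Under $\mathbf P_\pm$ we then draw $n$ samples from $p$. Under $\mathbf Q_\pm$ we instead draw independent frequencies $f_s\sim Q^\pm_{u_s}$. Apply \Cref{lemma:change} conditionally on the intensities, with $\rho=Z/(nz_\pm)$. We have $\Lambda_-=0$ because $h(c)=\Gamma$. So on the event $\{|f|=n,\ Z>0\}$,
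\begin{align}\label{eq:density}
\frac{d\mathbf P_\pm}{d\mathbf Q_\pm}=\sigma_n\,\e^{-nI-\Delta_\pm+R}.
\end{align}

\subsubsection{The Tilted Profiles Have the Same Law}
Let $A_{j,k}$ count the symbols of level $j$ with frequency $k$. Under $\mathbf Q_\pm$ these are independent Poisson variables with means $n\mu_jQ^\pm_{c_j}(k)$. For the sign $-$ and $k\geqslant1$ we have $\mu_0Q_c^-(k)=\phi_k$, by \eqref{eq:phi}. For the sign $+$, the series $\sum_j\binom{j+q}{j}w^j=(1-w)^{-q-1}$ gives
\begin{align}\label{eq:match}
\sum_j\mu_jQ^+_{c_j}(k)=\frac{\beta c^k(1-t^k)}{k!}\sum_j\binom{j+q}{j}t^{jk}=\phi_k.
\end{align}
So under both $\mathbf Q_+$ and $\mathbf Q_-$ the $N_k$ are independent Poisson variables with means $n\phi_k$.

The missing masses, however, differ. Let $U$ and $V$ be the total intensities of the unseen and the seen symbols, so that $Z=U+V$ and $M_0=U/Z$. Under $\mathbf Q_\pm$,
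\begin{align}\label{eq:means}
\E Z=nz_\pm,\qquad\E U=nz_\pm x_\pm.
\end{align}
For the sign $-$ this is immediate from \eqref{eq:foc}. For the sign $+$, expand $c_j\e^{tc_j}$ and $c_j\e^{c_j}$ in powers of $c_j$ and sum over $j$ as in \eqref{eq:match}. By \eqref{eq:foc},
\begin{align*}
\frac{\E U}{n}&=\sum_k\frac{kt^{k-1}\phi_k}{1-t^k}=yz_+,\\
\frac{\E Z}{n}&=\sum_k\frac{k\phi_k}{1-t^k}=1+tyz_+=z_+.
\end{align*}

\subsubsection{Typical Profiles}
By \eqref{eq:orders} and \eqref{eq:orders2}, $\phi_1=\Theta(1)$ and $\sum_kk\sqrt{\phi_k}=O(1)$. Markov's inequality gives a constant $C_1$ such that $\sum_{k\geqslant2}k|N_k-n\phi_k|\leqslant C_1\sqrt n$ with probability at least $\frac12$. Since $\sum_kk\phi_k=1$, the value of $N_1$ that makes $|f|=n$ is then within $C_1\sqrt n$ of $n\phi_1$. Call a profile \emph{typical} if
\begin{align}
\sum_kkN_k=n,\qquad\sum_k|N_k-n\phi_k|\leqslant2C_1\sqrt n.
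\end{align}
By \eqref{eq:poisson}, $N$ is typical with probability at least $\kappa/\sqrt n$.

\subsubsection{Crossing the Threshold}
We claim that for every typical profile and both signs,
\begin{align}\label{eq:window}
\mathbf Q_\pm\left(0<\Delta_\pm\leqslant C,\ R\geqslant-C\,\middle|\,N\right)\geqslant\frac{\kappa}{1+\epsilon\sqrt n}.
\end{align}
Since $\bar T=\sum_k\ell_k\phi_k$ and $\ell_k\leqslant\ell_1\leqslant C\tau_+$, a typical profile has $M^*\pm\epsilon=x_\pm+O(n^{-1/2})$.

Given $N$, the variable $V$ is a sum of at most $n$ independent intensities in $[0,c]$. The law of each depends only on the frequency of its symbol. So $V$ has conditional mean $\E V+O(\sqrt n)$ and conditional variance $O(n)$. Write $U=cA+U'$ with $A=A_{0,0}$. The variables $A$, $U'$ and $(N,V)$ are independent, $\E A=\Theta(n)$, and $U'$ has variance at most $c\,\E U=O(n)$. With conditional probability at least $\frac12$, both $V$ and $U'$ are within $C\sqrt n$ of their unconditional means. Fix such values, and regard
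\begin{align}
M_0=\frac{cA+U'}{cA+U'+V}
\end{align}
as a function of a real variable $A$.

By \eqref{eq:means} it equals $x_\pm+O(n^{-1/2})$ at $A=\E A$. Its derivative $cV/Z^2$ is $\Theta(1/n)$ for $|A-\E A|\leqslant\frac12\E A$. Hence it crosses $M^*\pm\epsilon$ at a point $A^*=\E A+O(\sqrt n)$.

Let $J=\lceil\min\{1/\epsilon,\sqrt n\}\rceil$. Take the first $J$ integers strictly above $A^*$ for the sign $+$, and strictly below $A^*$ for the sign $-$. At each of them $0<\Delta_\pm\leqslant C\epsilon J\leqslant C$. Moreover $\rho-1$ and $M_0-x_\pm$ are $O(n^{-1/2})$, so $R\geqslant-C$. Each of these values of $A$ has probability at least $\kappa/\sqrt n$ by \eqref{eq:poisson}. This proves \eqref{eq:window}.

\subsubsection{Every Profile Estimator Fails}
Let $\widehat M$ be a function of $N$ and an independent random seed. Let $B_+$ be the event that $N$ is typical, $\widehat M\leqslant M^*$, and the event in \eqref{eq:window} holds with the sign $+$. Define $B_-$ in the same way, with $\widehat M>M^*$ and the sign $-$. On $B_+$ we have $M_0>\widehat M+\epsilon$, and on $B_-$ we have $M_0<\widehat M-\epsilon$.

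The pair $(N,\widehat M)$ has the same law under $\mathbf Q_+$ and $\mathbf Q_-$. Therefore
\begin{align}\label{eq:B}
\mathbf Q_+(B_+)+\mathbf Q_-(B_-)\geqslant\frac{\kappa}{\sqrt n\,(1+\epsilon\sqrt n)}.
\end{align}
On $B_\pm$ the density \eqref{eq:density} is at least $\kappa\sqrt n\,\e^{-nI}$. The worst-case error probability is at least its average under either prior, so
\begin{align}\label{eq:prof}
\ERR^{\mathrm{prof}}_n(\epsilon)\geqslant\frac{\kappa\,\e^{-nI(\epsilon)}}{1+\epsilon\sqrt n}.
\end{align}

\subsubsection{Summing Up}
Since $\ERR_{n,m}$ is nondecreasing in $m$, we may take $m=n^2$. For large $n$, combine \Cref{lemma:hash} with \eqref{eq:prof} at accuracy $\epsilon+2/n$, replacing $\epsilon_0$ by $(\epsilon_0+\frac12)/2$. As $I$ is convex and bounded on $(0,\frac12)$, we have $I(\epsilon+2/n)\leqslant I(\epsilon)+C/n$. This gives the lower bound in \eqref{eq:main}.

For bounded $n$, compare the distributions $(1,0)$ and $(\frac12-\epsilon_0,\frac12+\epsilon_0)$. If every draw is the first symbol, their missing masses differ by more than $2\epsilon$. Hence $\ERR_{n,m}(\epsilon)\geqslant\frac12(\frac12-\epsilon_0)^n\geqslant\kappa$. This completes the proof.

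\subsection{Proof of \Cref{cor:sample}}

Put $w=nI$. Since $I=\Theta(\epsilon^2)$, \Cref{thm:main} says that
\begin{align}
-\log\ERR_{n,\infty}(\epsilon)=w+\log(1+\sqrt w)+O(1).
\end{align}
Inverting this relation gives the first claim. Rounding $n$ to an integer changes $w$ by $O(1)$.

For the second claim, substitute
\begin{align*}
T&=\left(t+\frac{t^2}{2}\right)\frac{N_1}{n}+t^2\frac{N_2}{n}+O(t^3),\\
\bar T&=ty+\frac{t^2y^2}{2}-I+O(t^3)
\end{align*}
into \eqref{eq:estimator}. The limits in \Cref{thm:program} and the identity $\alpha=x_0^2+x_0$ give \eqref{eq:expansion}.

\subsection{Proof of \Cref{thm:finite}}

Here constants may depend on $\epsilon$ and $K$. By \eqref{eq:B}, for one of the signs $\mathbf Q_\pm(B_\pm)\geqslant\kappa/n$. Consider the counts
\begin{align}
(A_{0,K+1},\,A_{0,K+2},\,A_{0,K+3}).
\end{align}
They are Poisson with means $\Theta(n)$. Let $B$ be the part of $B_\pm$ on which each is within $n^{2/3}$ of its mean. The discarded part has probability at most $C\e^{-\kappa n^{1/3}}$, so $\mathbf Q_\pm(B)\geqslant\kappa/n$ for large $n$.

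For a small $\eta>0$, add $\pm\lfloor\eta n\rfloor(1,-2,1)$ to the three counts, and let $B'$ be the image of $B$. The shift preserves $N_1,\ldots,N_K$, the number of distinct symbols, $|f|$, $U$ and $V$. It therefore preserves $\widehat M$, $M_0$ and $R$. In particular $\widehat M$ still fails on $B'$.

By \eqref{eq:convex}, the shift moves $T$ by at least $\kappa\eta$ in the direction of the sign. So it decreases $\Delta_\pm$ by at least $\kappa\eta n$. By \eqref{eq:poisson} and independence, $\mathbf Q_\pm(B')\geqslant\e^{-C\eta^2n-o(n)}\mathbf Q_\pm(B)$. Now \eqref{eq:density} gives
\begin{align}
\mathbf P_\pm(B')\geqslant\exp\left(-nI+\kappa\eta n-C\eta^2n-o(n)\right),
\end{align}
with $\kappa,C$ independent of $\eta$. Choosing $\eta$ small proves the theorem.

\subsection{Proof of \Cref{thm:alphabet}}

The first claim follows from the upper bound for $M^*$, together with \Cref{lemma:hash}, \eqref{eq:prof} and the continuity of $I$. For the second, let $m\leqslant bn$. Constants may now depend on $\epsilon$ and $b$. The idea is that the cascade needs more than $bn$ symbols, and that the profile reveals this.

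\subsubsection{A Test Statistic}
For an integer $J\geqslant1$, define $(\xi_k)_{k\geqslant0}$ by $\xi_0=0$ and
\begin{align}
\sum_{k\geqslant1}\xi_k(1-t^k)\frac{u^k}{k!}=L(u),\qquad L(u)=1-\left(1-\frac uc\right)^{2J}.
\end{align}
Only finitely many $\xi_k$ are nonzero. Put $H=\frac1n\sum_k\xi_kN_k$ and $\bar H=\sum_k\xi_k\phi_k$. Under $Q^+_u$ the variable $\xi_f$ has mean $\e^{-u}L(u)\leqslant1$. By \eqref{eq:match},
\begin{align}
\bar H=\beta\sum_{j\geqslant0}\binom{j+q}{j}L(ct^j).
\end{align}
Each $L(ct^j)$ is nonnegative and tends to $1$ as $J\to+\infty$, and $\binom{j+q}{j}\geqslant1$. So we can fix $J$ with $\bar H\geqslant b+2$.

\subsubsection{The Test Separates the Two Tilts}
Fix $p$ on at most $bn$ symbols. Let $Q^\pm$ be the product laws of \Cref{lemma:change} with $\rho=1$. Under both, $nH$ is a sum of at most $bn$ bounded independent terms. We claim that
\begin{align}\label{eq:test}
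\begin{aligned}
Q^+(H\geqslant b+1)&\leqslant\e^{-\kappa n},\\
\e^{-\Lambda_-}Q^-(H<b+1)&\leqslant\e^{-\kappa n}.
\end{aligned}
\end{align}
The first bound is Hoeffding's inequality, since $\E_{Q^+}H\leqslant b$.

For the second, let $\psi(u)=u^{-1}\sum_k\xi_kQ^-_u(k)$. This function is bounded and continuous, and $z_-\psi(c)=\bar H$. We have
\begin{align}
\begin{aligned}
\E_{Q^-}H&=z_-\sum_sp_s\psi(u_s),\\
\Lambda_-&=nz_-\sum_sp_s(\Gamma-h(u_s)).
\end{aligned}
\end{align}
If $\Lambda_-/n$ is below a small enough constant, then by \Cref{lemma:tangent} nearly all of the $p$-mass lies on symbols with $u_s$ close to $c$. In that case $\E_{Q^-}H\geqslant b+\frac32$, and Hoeffding's inequality applies again. Otherwise the factor $\e^{-\Lambda_-}$ suffices.

\subsubsection{The Improved Estimator}
Output $M^*-\eta$ if $H\geqslant b+1$, and $M^*+\eta$ otherwise. If this estimator fails, then one of the following events occurs:
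\begin{itemize}
\item $\Delta_+>n\tau_+\eta$ or $\Delta_->nq\tau_+\eta$;
\item $H\geqslant b+1$ and $\Delta_+>-n\tau_+\eta$;
\item $H<b+1$ and $\Delta_->-nq\tau_+\eta$.
\end{itemize}
By \Cref{lemma:change} and \eqref{eq:test}, their total probability is at most
\begin{align}
2\sigma_n\e^{-nI}\left(\e^{-\kappa\eta n}+\e^{(C\eta-\kappa)n}\right),
\end{align}
with $\kappa,C$ independent of $\eta$. A small $\eta>0$ completes the proof.

\section{Conclusion}

The minimax probability of missing the accuracy $\epsilon$ with $n$ samples is of order $\e^{-nI(\epsilon)}/(1+\epsilon\sqrt n)$. The worst-case mean-squared constant of Good-Turing gives the curvature of $I$ at zero, but attaining $I(\epsilon)$ at any $\epsilon>0$ requires infinitely many occupancy numbers. For alphabets of size $bn$ we have shown that the exponent is strictly larger than $I(\epsilon)$; its exact value remains open.

\end{document}
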